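# Nearly minimax gradient descent in polynomial time for deep compositions of moderately anisotropic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over deep networks estimates compositional regression functions faster than any linear method, but this theory leaves out the optimization error. We prove such a rate for gradient descent, with polynomial width and polynomially many steps. The target is a composition, of fixed depth and any width with $\ell_1$-bounded weights, of anisotropic Hölder functions of $d$ variables. We assume that all smoothness exponents lie in $[\beta,\beta^2]$ for some $\beta\ge1$, that the design has a square-integrable density, and that the noise is sub-gaussian. Whenever the minimax rate is no faster than $n^{-1/2}$, early-stopped gradient descent on a three-layer logistic network with batch normalization attains it up to logarithmic factors, uniformly over the class. Linear estimators can be polynomially slower. The endpoint $\beta^2$ is sharp in a restricted sense: beyond it, in large dimension, there are classes on which no estimator of degree $n^c$ in the responses attains the minimax rate. The main tool represents a deep composition as the mean of a random exponential of a polynomial, with a bounded moment.

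## 1 Introduction

An error analysis of deep regression has to control approximation, generalization and optimization together. The first two are well understood. A $\beta$-smooth function of $d$ variables can be estimated at the rate $n^{-2\beta/(2\beta+d)}$ and no faster (Stone, 1982). Empirical risk minimizers over deep networks do better when the target is a composition of simpler functions (Bauer & Kohler, 2019; Schmidt-Hieber, 2020; Kohler & Langer, 2021; Nagler & Langer, 2026). Suzuki & Nitanda (2021) treat components with a separate smoothness $\beta_j$ in each variable, and obtain $n^{-2/(2+\kappa)}$ up to logarithms, with $\kappa=\sum_j1/\beta_j$. Linear and Gaussian process methods miss such rates (Suzuki & Nitanda, 2021; Giordano et al., 2022). These works give no efficient way to compute the minimizer.

Our starting point is the paper *Estimation error of gradient descent in deep regressions*, cited as EEGD. It studies gradient descent on a three-layer logistic network made of many small blocks, and states the rate $n^{-1/(10d+9)}$ for Lipschitz targets. Its argument makes the training loss and the uniform generalization gap small at once. Their sum is at least the noise variance, so this route cannot give consistency at a fixed noise level. We keep the block architecture and stop early.

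For related parallel networks of polynomial size, Kohler (2025) proves the rate $n^{-2\beta/(2\beta+d)+\epsilon}$ and leaves composition models open. Kohler et al. (2026) extend this to designs on manifolds. They record that it is unknown whether gradient descent achieves a dimension reduction in composition models without exponential size or time. Zhou et al. (2026) obtain optimal rates under source conditions for the tangent kernel. Efficient hierarchical learning has been studied under other structural or distributional assumptions (Daniely, 2026; Tabanelli et al., 2026).

We ask whether gradient descent can match the empirical risk minimizer, in polynomial time, on a whole nonparametric class of deep compositions.

### 1.1 THE REGRESSION PROBLEM AND MAIN RESULT

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of
$$Y=f^*(X)+\xi,\qquad X\in\Omega:=[0,1]^d,\quad X\sim\nu .$$
Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $L_n(f)=\|Y-f\|_n^2$. Let $\sigma(z)=1/(1+e^{-z})$. A *block* and its normalized version are
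$$\phi_\theta(x)=\sigma\Big(b_0+\sum_{i=1}^q v_i\,\sigma(e_i\cdot x+b_i)\Big),\qquad \psi_\theta(x)=\frac{\phi_\theta(x)}{(\|\phi_\theta\|_n^2+1/n)^{1/2}},$$
where $\theta$ collects the $v_i,e_i,b_i$. The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{k=1}^m a_kc_k\,\psi_{\theta_k}(x),\qquad W=(a_k,c_k,\theta_k)_{k\le m}.\tag{1}$$
This is the architecture of EEGD with two changes. The constant block width $q$ is larger, and the last hidden layer has an uncentered batch normalization with gains $c_k$ (Ioffe & Szegedy, 2015).

Initialize $a_k=0$ and $c_k=m^{-1/4}$, and draw all entries of the $\theta_k$ independently and uniformly from $[-R,R]$. All parameters are trained with one step size:
$$W_{j+1}=W_j-\eta\nabla_WL_n(f_{W_j}).\tag{2}$$
There is no penalty and no projection. The estimator is $\hat f_t=\mathrm{tr}(f_{W_t})$, where $\mathrm{tr}$ truncates to $[-\log n,\log n]$.

**Theorem 1.** *(Informal) Let $f^*$ be a fixed-depth composition of functions of $d$ variables whose smoothness vectors satisfy*
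$$1\le\beta\le\beta_j\le\beta^2,\qquad \sum_{j=1}^d1/\beta_j\le\kappa,\qquad \kappa\ge2 .$$
*Let $\nu$ have a square-integrable density and let the noise be sub-gaussian. For suitable $R$, $m$, $1/\eta$ and $t$, all polynomial in $n$,*
$$\mathbb E\|\hat f_t-f^*\|_{L^2(\nu)}^2\le C\,n^{-2/(2+\kappa)}(\log n)^C .$$

Theorem 5 is the formal statement, and Theorem 6 gives the lower bounds.

### 1.2 CONTRIBUTION

Theorem 1 shows that, in the stated range, the rate of Suzuki & Nitanda (2021) survives the optimization error. It needs no genericity or identifiability condition, and the composition may be arbitrarily wide. The algorithm uses only $n$, $d$ and an upper bound on $\beta$.

The gain over kernel methods can be large. For $d=100$ and smoothness $(3,9,\dots,9)$, squared error $\epsilon^2$ costs about $\epsilon^{-13.3}$ samples, while every linear estimator needs about $\epsilon^{-35.3}$. For the usual hierarchical models, Corollary 1 gives a partial dimension reduction by gradient descent in polynomial time. This addresses the question of Kohler et al. (2026) for the network (1).

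The main new step is Theorem C.1. It writes the target as $f^*=\mathbb E[\pm e^{Q}]$, where $Q$ is a random polynomial whose degree does not depend on the depth, and $e^Q$ has a bounded $p$-th moment. The logistic function is a truncated exponential:
$$\tau\sigma(Q-\log\tau)=\frac{\tau e^Q}{\tau+e^Q}.$$
The representation therefore becomes a three-layer network with a small weighted $\ell_1$ norm.

Several ingredients come from earlier work.

- Juditsky et al. (2009) observed that smoothness exponents multiply along the level sets of a composite function. The parabolic scaling of Candès & Donoho (2004) is a related idea.
- We pass from an integral representation to a finite sum by Maurey's sampling argument (Barron, 1993). Rates up to $n^{-1/2}$ from $\ell_1$ approximation appear in Barron et al. (2008).
- Gradient descent on products of weights behaves like the exponentiated gradient method (Kivinen & Warmuth, 1997; Amid & Warmuth, 2020). Early stopping then acts as a penalty (Vaškevičius et al., 2020).

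### 1.3 ORGANIZATION

Section 2 defines the function class. Section 3 states the three error bounds and derives the main results. Section 4 discusses limitations. The remaining proofs are in the supplementary material.

## 2 NOTATIONS AND ASSUMPTIONS

### 2.1 NOTATIONS

Put $\|\cdot\|_\nu=\|\cdot\|_{L^2(\nu)}$ and $\langle y\rangle=1+|y|$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order.

Fix $B\ge1$ and a finite set $\mathcal P\subset[1,\infty)^d$ of smoothness vectors. Let $\beta$ and $\bar\beta$ be the smallest and largest entries occurring in $\mathcal P$, and set
$$\kappa_0=\max_{(\beta_j)\in\mathcal P}\sum_{j=1}^d\frac1{\beta_j},\qquad\kappa=\max\{\kappa_0,2\}.$$
A *component* is a function $g:\mathbb R^d\to\mathbb R$ with $\|g\|_{C^\beta}\le B$ that has the following property for some $(\beta_j)\in\mathcal P$. For each $j$, its $C^{\beta_j}$ norm in the $j$-th variable is at most $B$, uniformly in the other variables.

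Let $\mathcal H_0$ be the set of affine functions with coefficients bounded by $B$, and define
$$\mathcal H_{l+1}=\Big\{h_0+\sum_i\lambda_i\,g_i(h_{i1},\dots,h_{id}):\ h_0,h_{ij}\in\mathcal H_l,\ g_i\text{ components},\ \sum_i|\lambda_i|\le B\Big\}.$$
The sums are finite but may have any length. Constants $C,c>0$ may change between lines and depend only on the fixed parameters of the problem.

### 2.2 ASSUMPTIONS

**Assumption 1.** *$f^*\in\mathcal H_D$ for a fixed depth $D$.*

**Assumption 2.** *$\nu$ has a density $f_\nu$ with $\int_\Omega f_\nu^2\le B_\nu$. Given $X$, the noise is centered and $\|\xi\|_{\psi_2}\le C_\xi$.*

**Assumption 3.** *$\bar\beta\le\beta^2$.*

**Remark 1.** Assumption 3 has a geometric meaning. On a cube of side $\rho$, the inner functions are polynomials up to an error $\rho^\beta$. At accuracy $\epsilon$, the outer function has no detail finer than $\epsilon^{1/\beta}$. So on cubes of side $\epsilon^{1/\beta^2}$, polynomials describe the inner functions to the resolution of the outer one. The assumption says that these cubes are at least as large as every natural scale $\epsilon^{1/\beta_j}$ of the outer function.

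## 3 ERROR DECOMPOSITION, PROOF SKETCH AND MAIN RESULTS

### 3.1 ERROR DECOMPOSITION

Write $\phi_k$ and $\psi_k$ for the blocks at initialization, and $F_w=\sum_kw_k\psi_k$ for $w\in\mathbb R^m$. For $\lambda>0$ and vectors $w,w^\circ$, define
$$\mathcal E_{app}=\|F_{w^\circ}-f^*\|_n^2+\lambda\|w^\circ\|_1,\qquad \mathcal E_{opt}=L_n(F_w)+\lambda\|w\|_1-L_n(F_{w^\circ}),$$
$$\mathcal E_{gen}=\sup_{\|v\|_1\le n^2}\frac{\big(\|\mathrm{tr}F_v-f^*\|_\nu^2-\|F_v-f^*\|_n^2\big)_+}{1+\|v\|_1}.$$

**Proposition 1.** *If $\|w\|_1\le n^2$ and $\max_k|\langle\xi,\psi_k\rangle_n|\le\lambda/4$, then*
$$\|\mathrm{tr}F_w-f^*\|_\nu^2\le(1+2\mathcal E_{gen}/\lambda)(\mathcal E_{app}+\mathcal E_{opt})+\mathcal E_{gen}.$$

**Remark 2.** The optimization error compares the iterate with an approximant of $f^*$. The training loss need not tend to zero.

### 3.2 PROOF SKETCH

We first fix the parameters. Take an integer $\ell\ge4\lceil\beta\rceil+2d$ and set $q=\binom{\ell+d}{d}$. Let $R=n^{c_1}$, with $c_1$ from Lemma C.4.

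The denominator of $\psi_\theta$ is at least $n^{-1/2}$. So there is a power $K\ge\sqrt n$ of $n$ that bounds the norms of the first two $\theta$-derivatives of $\phi_\theta(x)$ and $\psi_\theta(x)$. This holds for every sample, all $x\in\Omega$ and all $\|\theta\|_\infty\le R+1$.

Put $\zeta=n^{-6}/K$, and cut the initialization cube into $J=n^{O(1)}$ congruent cubes of diameter at most $\zeta$. Choose integer powers $m=n^{c_2}$ and $\eta=n^{-c_3}$, and the stopping time $t$, so that
$$\sqrt m\ge\frac{24n^3KJ}{\zeta},\qquad\eta\le\frac1{n^5K^2},\qquad t=\Big\lceil\frac{\sqrt{mn}}{4\eta\log n}\Big\rceil.\tag{3}$$
All exponents depend only on $d$ and $\ell$. Set $T=4\eta t/\sqrt m$ and $\lambda=1/T$, so that $\lambda\sim\log n/\sqrt n$.

Call the initialization *good* if each of the $J$ cubes contains at least $m/(2J)$ of the $\theta_k$. By Chernoff's bound this fails with probability at most $Je^{-m/(8J)}\le1/n$.

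In the next three theorems, $n$ is sufficiently large and a good initialization is fixed.

**Theorem 2.** *Under Assumptions 1–3 there is a vector $w^\circ$, depending on the sample, with $\|w^\circ\|_1\le2n$ and*
$$\mathbb E\,\mathcal E_{app}\le Cn^{-2/(2+\kappa)}(\log n)^C .$$

The normalization gives all blocks the same noise level, however localized they are. This keeps the generalization error small.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-C/n$,*
$$\|Y\|_n^2\le n,\qquad\max_k|\langle\xi,\psi_k\rangle_n|\le\lambda/4,\qquad\mathcal E_{gen}\le C(\log n)^3/\sqrt n .$$

During training the hidden weights stay close to their initial values, while the products $a_kc_k$ change multiplicatively. Let $w$ be the vector $(a_kc_k/\sqrt m)_k$ at step $t$.

**Theorem 4.** *If $\|Y\|_n^2\le n$, then $\|w\|_1\le n^2$ and $\sup_\Omega|f_{W_t}-F_w|\le n^{-4}$. Moreover, for every $w^\circ$ with $\|w^\circ\|_1\le n^2$,*
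$$\mathcal E_{opt}\le C\lambda(1+\|w^\circ\|_1)\log n .$$

### 3.3 MAIN RESULTS

**Theorem 5.** *Let Assumptions 1–3 hold, and run (2) with the parameters of Section 3.2. For all $n\ge n_0$,*
$$\mathbb E\|\hat f_t-f^*\|_\nu^2\le C\,n^{-2/(2+\kappa)}(\log n)^C .$$
*The expectation is over the sample and the initialization. The constants $C$ and $n_0$ depend only on $d,\ell,\mathcal P,B,D,B_\nu,C_\xi$.*

*Proof.* Fix a good initialization and take $w^\circ$ from Theorem 2. On the event of Theorem 3 we have $\mathcal E_{gen}/\lambda\le C(\log n)^2$, and Theorem 4 gives $\mathcal E_{opt}\le C(\lambda+\mathcal E_{app})\log n$. Proposition 1 and the bound on $f_{W_t}-F_w$ then yield
$$\|\hat f_t-f^*\|_\nu^2\le C(\log n)^3(\mathcal E_{app}+\lambda).$$
The excluded events have probability at most $C/n$, and on them the error is at most $4(\log n)^2$. Take expectations and apply Theorem 2, noting that $n^{-1/2}\le n^{-2/(2+\kappa)}$. $\square$

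A function of $d^*\le d$ variables is a function of $d$ variables with any desired smoothness in the unused ones. Giving those variables smoothness $\beta^2$ proves the following.

**Corollary 1.** *Let Assumption 2 hold and let $\beta\ge1$. Let $f^*$ be built as in $\mathcal H_D$ from functions of at most $d^*\le d$ variables with $C^\beta$ norm at most $B$. Then, for large $n$,*
$$\mathbb E\|\hat f_t-f^*\|_\nu^2\le C\,n^{-\frac{2\beta}{2\beta+d_{\rm eff}}}(\log n)^C,\qquad d_{\rm eff}=\max\Big\{2\beta,\ d^*+\frac{d-d^*}{\beta}\Big\}.$$

This beats Stone's rate whenever $\beta>1$, $d^*<d$ and $d>2\beta$.

**Theorem 6.** *Let $\nu$ be uniform, and let $\xi\sim N(0,1)$ be independent of $X$. Assumption 3 is not imposed. Write $\mathcal R_l(\hat f)=\sup_{f^*\in\mathcal H_l}\mathbb E\|\hat f-f^*\|_\nu^2$. For large $n$ the following hold.*

*(a) Every estimator satisfies $\mathcal R_1(\hat f)\ge c\,n^{-2/(2+\kappa_0)}$.*

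*(b) Every estimator that is linear in $(Y_1,\dots,Y_n)$ satisfies $\mathcal R_1(\hat f)\ge c\,n^{-2\beta/(2\beta+d)}$.*

*(c) For each $0<\kappa'<d/\beta^2$ there is $c>0$ such that, if $\hat f(x)$ is a polynomial of degree at most $n^c$ in $(Y_1,\dots,Y_n)$, then $\mathcal R_2(\hat f)\ge c\,n^{-2/(2+\kappa')}$. This remains true on a subclass whose width is bounded independently of $n$.*

*In (b) and (c) the coefficients may depend arbitrarily on $x$, the inputs $X_i$ and independent randomness.*

**Remark 3.** By (a), Theorem 5 is optimal up to logarithms when $\kappa_0\ge2$ and $D\ge1$. By (b), no linear estimator matches it when $\kappa<d/\beta$.

Part (c) explains the endpoint $\beta^2$. Take $\mathcal P=\{(\beta,\bar\beta,\dots,\bar\beta)\}$ with any $\bar\beta>\beta^2$. Subclasses of bounded width have metric entropy $O(\epsilon^{-\kappa_0})$, so their minimax risk is $O(n^{-2/(2+\kappa_0)})$; compare Suzuki & Nitanda (2021). For large $d$,
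$$\kappa_0=\frac1\beta+\frac{d-1}{\bar\beta}<\frac d{\beta^2}.$$
Estimators of degree $n^c$ then miss the minimax rate by a power of $n$.

Low-degree bounds are standard evidence of computational hardness (Schramm & Wein, 2022). They do not cover all efficient algorithms, and they can mislead on structured instances (Błasiok et al., 2026).

## 4 CONCLUSION AND FUTURE WORK

We have shown that gradient descent attains the minimax rate, up to logarithms and in polynomial time, on deep compositions with $\bar\beta\le\beta^2$ and $\kappa_0\ge2$. Several limitations remain.

First, for $\kappa_0<2$ we obtain only $n^{-1/2}$ up to logarithms, which does not match the lower bound in Theorem 6(a).

Second, the exponents in (3) are very large, time is counted in real arithmetic operations, and the initialization range grows with $n$. The network adapts by selecting among random blocks. An analysis in which the hidden weights move substantially might need far fewer of them.

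Third, beyond $\beta^2$ we have a lower bound only for polynomial estimators. A reduction from a standard hardness assumption with the same threshold would be stronger.

Finally, the proof uses the normalization and the gains in (1). We do not know whether they can be removed.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

We use symmetrization, contraction, and the inequalities of Chernoff and McDiarmid (Boucheron et al., 2013). We also use three classical facts.

**Lemma A.1** (Bernstein). *If $G$ is bounded and its Fourier transform is supported in $\prod_j[-1/s_j,1/s_j]$, then $\|\partial^\alpha G\|_\infty\le\|G\|_\infty\prod_js_j^{-\alpha_j}$. In particular, every Taylor series of $G$ converges to $G$ everywhere.*

**Lemma A.2** (Brudnyi & Ganzburg, 1973). *If $Q\ne0$ is a polynomial of degree at most $\ell$, then $\{x\in\Omega:|Q(x)|\le u\sup_\Omega|Q|\}$ has Lebesgue measure at most $4d\,u^{1/\ell}$.*

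**Lemma A.3** (Bernstein's maximal inequality). *Let $g_1,\dots,g_m$ satisfy $\|g_k\|_\nu\le1$ and $\|g_k\|_\infty\le M$, and let $\varsigma_i$ be independent uniform signs. Then*
$$\mathbb E\max_k\Big|\frac1n\sum_i\varsigma_ig_k(X_i)\Big|\le\sqrt{\frac{2\log(2m)}n}+\frac{M\log(2m)}n .$$

## B PROOF OF PROPOSITION 1: ERROR DECOMPOSITION

Expanding the squares in $L_n$ gives
$$\|F_w-f^*\|_n^2+\lambda\|w\|_1=\|F_{w^\circ}-f^*\|_n^2+\mathcal E_{opt}+2\langle\xi,F_w-F_{w^\circ}\rangle_n .$$
The last term is at most $\frac\lambda2(\|w\|_1+\|w^\circ\|_1)$. Hence
$$\|F_w-f^*\|_n^2+\tfrac\lambda2\|w\|_1\le\mathcal E_{app}+\mathcal E_{opt}.$$
Insert this in the bound $\|\mathrm{tr}F_w-f^*\|_\nu^2\le\|F_w-f^*\|_n^2+\mathcal E_{gen}(1+\|w\|_1)$. $\square$

## C PROOF OF THEOREM 2: APPROXIMATION OF DEEP COMPOSITIONS

Fix $\delta\in(0,1)$ and set
$$\gamma=\frac{1-\delta}{\kappa}<\frac12,\qquad p=\frac1{1-\gamma}\in(1,2),\qquad\mu=\lceil\beta\rceil-1,\qquad A=2\lceil\beta\rceil+d .$$
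Thus $2A\le\ell$. Constants in this section do not depend on $\delta$.

### C.1 A CALCULUS OF RANDOM EXPONENTIALS

**Definition C.1.** *An atom is a function $ce^{Q}$ on $\mathbb R^d$, where $c\in\mathbb R$ and $Q$ is a polynomial of degree at most $\ell$. For a finite function $w\ge0$, write $F\prec w$ if there is a random atom $\Psi$ such that*
$$\mathbb E\Psi(x)=F(x)\quad\text{and}\quad(\mathbb E|\Psi(x)|^p)^{1/p}\le w(x)\qquad\text{for all }x\in\mathbb R^d .$$

In particular, $F\prec w$ implies $|F|\le w$.

**Lemma C.1.** *The following rules hold.*

*(a) If $F\prec v$ and $G\prec w$, then $FG\prec vw$.*

*(b) Let $F=\int F_\omega\,d\omega$, where $F_\omega\prec w_\omega$ measurably in $\omega$. For any positive probability density $\pi$,*
$$F\prec\Big(\int(\pi(\omega)^{-\gamma}w_\omega)^p\,d\omega\Big)^{1/p},$$
*provided the right side is finite. For sums this gives $\sum_iF_i\prec\sum_i\pi_i^{-\gamma}w_i$.*

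*(c) If $F_i\prec w$ for all $i$, then $\sum_i\lambda_iF_i\prec w\sum_i|\lambda_i|$.*

*(d) If $F_\alpha\prec v\,w^{|\alpha|}/\alpha!$ for all $\alpha\in\mathbb N_0^d$, then $\sum_\alpha F_\alpha\prec2^dv\,e^{2dw}$.*

*Proof.* For (a), multiply independent atoms. The product is an atom, because the exponents add and their degree stays at most $\ell$.

For (b), draw $\omega\sim\pi$ and take $\Psi_\omega/\pi(\omega)$. Its $p$-th moment is at most $\int\pi^{1-p}w_\omega^p$, and $1-p=-\gamma p$.

Part (c) is (b) with $\pi_i\propto|\lambda_i|$, since $(1-\gamma)p=1$. Part (d) is (b) with $\pi_\alpha=2^{-|\alpha|-d}$. $\square$

We will use the Cauchy density $\pi$ with center $o$ and scale $\rho$. Since $\gamma<1/2$, it satisfies
$$\pi(v)^{-\gamma}\le C\rho^\gamma\langle(v-o)/\rho\rangle.\tag{C.1}$$

**Lemma C.2.** *(a) Let $y=(x-z)/\rho$. A polynomial $P$ of degree at most $k$ with $|P|\le a$ on $\{|y|\le1\}$ satisfies $P\prec C_ka\langle y\rangle^{2k}$.*

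*(b) Let $G$ be as in Lemma A.1, and let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $\mu$. For any $o\in\mathbb R^d$ and $\rho>0$,*
$$G(P)\prec C\|G\|_\infty\prod_j\max\{1,\rho/s_j\}^\gamma\ \langle(P-o)/\rho\rangle^d .$$

*Proof.* Let $\varphi$ be the standard normal density.

(a) We have $y_j=\int v\,\varphi(y_j-v)\,dv$, and the integrand is an atom. Lemma C.1(b) with the standard Cauchy density gives $y_j\prec C\langle y\rangle^2$. The coefficients of $P$ in the variable $y$ are at most $C_ka$. Take products and sums.

(b) Take a real Schwartz function whose Fourier transform equals $1/\hat\varphi$ on $[-2,2]$. Convolve $G$, in each variable $j$, with its $L^1$-normalized dilate at scale $s_j$. This gives $\tilde G$ with $\|\tilde G\|_\infty\le C\|G\|_\infty$ and
$$G(P(x))=\int\tilde G(v)\prod_js_j^{-1}\varphi\Big(\frac{P_j(x)-v_j}{s_j}\Big)\,dv .$$
The integrand is an atom, because $2\mu\le\ell$. Draw the $v_j$ independently from Cauchy laws with centers $o_j$ and scales $\rho_j=\max\{\rho,s_j\}$. By (C.1),
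$$\pi_j(v_j)^{-\gamma}\le C\rho_j^\gamma\,\langle(P_j-o_j)/\rho\rangle\,\langle(P_j-v_j)/s_j\rangle .$$
The $L^p(du)$ norm of $s_j^{-1}\varphi(u/s_j)\langle u/s_j\rangle$ is at most $Cs_j^{-\gamma}$. Lemma C.1(b) gives the claim. $\square$

The next lemma glues together representations that are useful only near one point.

**Lemma C.3.** *Let $0<\rho\le r$, $z_0\in\mathbb R^d$ and $0\le b\le\beta$. Suppose that for every $z\in\mathbb R^d$,*
$$F\prec a\,\langle(z-z_0)/r\rangle^b\,e^{C_0\langle(x-z)/\rho\rangle^A}.$$
*Then $F\prec Ca\,(r/\rho)^{d\gamma}\langle(x-z_0)/r\rangle^{b+d}$, where $C$ depends also on $C_0$.*

*Proof.* For each $z$, use the representation belonging to a nearest point of $\rho\mathbb Z^d$. This changes only the constants and makes the family measurable.

Let $N(y)=c\,e^{-|y|^{2A}}$ have integral one. Then
$$F(x)=\int\rho^{-d}N((x-z)/\rho)\,F(x)\,dz,$$
and the factor in front of $F$ is an atom. Draw $z$ from the product Cauchy law with center $z_0$ and scale $r$, so that $\pi(z)^{-\gamma}\le Cr^{d\gamma}\langle(z-z_0)/r\rangle^d$.

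Substitute $z=x-\rho y$ and use $\langle(z-z_0)/r\rangle\le\langle(x-z_0)/r\rangle\langle y\rangle$. Lemma C.1(a,b) gives the asserted bound, multiplied by the $L^p$ norm of $N(y)\langle y\rangle^{b+d}e^{C\langle y\rangle^A}$. That norm is bounded. $\square$

### C.2 CLOSURE UNDER COMPOSITION

Let $P_zh$ be the Taylor polynomial of $h$ at $z$ of degree $\mu$. By the chain rule and induction on $l\le D$, every $h\in\mathcal H_l$ has bounded derivatives of orders $1,\dots,\mu$, and its derivatives of order $\mu$ are $(\beta-\mu)$-Hölder. The bounds are uniform over the class. Consequently, for $0<\rho\le1$,
$$|h(x)-P_zh(x)|\le C|x-z|^\beta,\qquad|P_zh(x)-h(z)|\le C\rho\langle(x-z)/\rho\rangle^\mu.\tag{C.2}$$
Call $h$ *$H$-regular* if
$$h-P_zh\prec H\,r^\beta\langle(x-z)/r\rangle^A\qquad\text{for all }z\in\mathbb R^d,\ 0<r\le1 .$$

**Proposition C.1.** *Let Assumption 3 hold and let $g$ be a component. Let $h_1,\dots,h_d\in\mathcal H_l$ be $H$-regular, where $l<D$ and $H\ge1$. Then $F=g(h_1,\dots,h_d)$ is $C\delta^{-2}H^d$-regular, with $C$ independent of $H$.*

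*Proof.* Write $h=(h_1,\dots,h_d)$. Fix $r\in(0,1]$ and $z\in\mathbb R^d$, and put $r'=r/H$ and $y=(x-z)/r'$.

*Step 1: frequency decomposition.* Let $\Theta$ be a real Schwartz function on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. For $i\ge0$ set
$$\epsilon_i=r^\beta2^{-i},\qquad s_{ij}=\epsilon_i^{1/\beta_j}.$$
Let $S_ig$ be the convolution of $g$ with $\prod_js_{ij}^{-1}\Theta(v_j/s_{ij})$. All moments of $\Theta$ of positive order vanish. Smoothing one variable at a time therefore gives
$$\|g-S_ig\|_\infty\le C\sum_js_{ij}^{\beta_j}\le C\epsilon_i .$$
Thus $g=\sum_{i\ge0}g_i$, where $g_0=S_0g$ and $g_i=S_ig-S_{i-1}g$. By Lemma A.1,
$$\|\partial^\alpha g_i\|_\infty\le C\epsilon_i\prod_js_{ij}^{-\alpha_j}\qquad(i\ge1).\tag{C.3}$$

The derivatives of $g_0$ of order at most $\mu$ are bounded by $C$. For $|\alpha|=\mu+1$, put one derivative, say in variable $j$, on the kernel. Since $\int\Theta'=0$, the Hölder condition bounds the result by $Cs_{0j}^{\beta-\mu-1}$. All $s_{0j}$ are at least $r$, so Lemma A.1 gives
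$$\|\partial^\alpha g_0\|_\infty\le Cr^{\beta-|\alpha|}\qquad(|\alpha|>\mu).\tag{C.4}$$

*Step 2: the low frequencies.* Regularity at radius $r'$, Lemma C.2(a) and (C.2) give
$$h_j-P_zh_j\prec r^\beta\langle y\rangle^A,\qquad P_zh_j-h_j(z)\prec Cr\langle y\rangle^A .$$
Hence $h_j-h_j(z)\prec Cr\langle y\rangle^A$. Now expand
$$g_0(h)=\sum_\alpha\frac{\partial^\alpha g_0(h(z))}{\alpha!}\,(h-h(z))^\alpha .$$
By (C.4) and Lemma C.1(a,d), the sum over $|\alpha|>\mu$ is $\prec Cr^\beta e^{C\langle y\rangle^A}$.

In the finitely many other terms, write $h-h(z)=(P_zh-h(z))+(h-P_zh)$ and multiply out. The products with no factor $h_j-P_zh_j$ add up to a polynomial $\Pi$ of degree at most $\mu^2$. Every other product is $\prec Cr^\beta\langle y\rangle^{\mu A}$. Therefore
$$g_0(h)-\Pi\prec Cr^\beta e^{C\langle y\rangle^A}.\tag{C.5}$$

*Step 3: one high-frequency band.* Fix $i\ge1$ and drop this index from $\epsilon_i$ and $s_{ij}$. Put
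$$\rho_0=\min\{r,\epsilon^{1/\beta^2}\},\qquad\rho=\rho_0/H\le r'.$$
For an arbitrary center $z'$, let $y'=(x-z')/\rho$, $P=P_{z'}h$ and $u=h-P$. We have $H\rho^\beta\le\epsilon^{1/\beta}\le s_j$, so regularity gives $u_j\prec s_j\langle y'\rangle^A$.

Lemma C.2(b) with $o=h(z')$, together with (C.2) and (C.3), gives
$$\partial^\alpha g_i(P)\prec C\epsilon\prod_js_j^{-\alpha_j}\max\{1,\rho_0/s_j\}^\gamma\ \langle y'\rangle^{\mu d}.$$
Apply Lemma C.1(a,d) to the series $g_i(h)=\sum_\alpha\partial^\alpha g_i(P)u^\alpha/\alpha!$. The factors $s_j^{\pm\alpha_j}$ cancel, and
$$g_i(h)\prec C\epsilon\prod_j\max\{1,\rho_0/s_j\}^\gamma\ e^{C\langle y'\rangle^A}.$$
This holds for every $z'$. Lemma C.3, with radii $\rho\le r'$ and $b=0$, now yields
$$g_i(h)\prec C\epsilon M^\gamma\langle y\rangle^d,\qquad M=\prod_j\max\{r/\rho_0,\ r/s_j\}.$$

Assumption 3 enters here. It gives $s_j\le\epsilon^{1/\beta^2}$, and so $r/\rho_0\le\max\{1,r/s_j\}$. Also $r/s_j=r^{1-\beta/\beta_j}2^{i/\beta_j}\le2^{i/\beta_j}$. Hence $M\le2^{i\kappa}$ and
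$$g_i(h)\prec Cr^\beta2^{-i\delta}\langle y\rangle^d.\tag{C.6}$$

*Step 4: summing and gluing.* Sum (C.6) with the weights $\pi_i\propto i^{-2}$, and use $\sum_ii2^{-i\delta}\le C\delta^{-2}$. Together with (C.5) this gives
$$F-\Pi\prec C\delta^{-2}r^\beta e^{C\langle y\rangle^A}.$$
In particular, $|F-\Pi|\le C\delta^{-2}r^\beta$ on $\{|y|\le1\}$. Let $z_0$ be any point. By (C.2) applied to $F\in\mathcal H_{l+1}$, the polynomial $\Pi-P_{z_0}F$ is bounded on $\{|y|\le1\}$ by $C\delta^{-2}r^\beta\langle(z-z_0)/r\rangle^\beta$. Lemma C.2(a) then shows that
$$F-P_{z_0}F\prec C\delta^{-2}r^\beta\langle(z-z_0)/r\rangle^\beta e^{C\langle(x-z)/r'\rangle^A}.$$
This holds for every $z$. Lemma C.3, with radii $r'\le r$ and $b=\beta$, gives
$$F-P_{z_0}F\prec C\delta^{-2}H^{d\gamma}r^\beta\langle(x-z_0)/r\rangle^{\beta+d}.$$
Since $\beta+d\le A$, the proof is complete. $\square$

**Theorem C.1.** *Under Assumptions 1 and 3 there is a random atom $\Psi$ such that, for all $x\in\Omega$,*
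$$\mathbb E\Psi(x)=f^*(x),\qquad(\mathbb E|\Psi(x)|^p)^{1/p}\le H_*:=C\delta^{-C}.$$

*Proof.* Affine functions in $\mathcal H_0$ are $C$-regular. Indeed, the remainder vanishes if $\beta>1$, and Lemma C.2(a) applies if $\beta=1$. If all of $\mathcal H_l$ is $H$-regular, then all of $\mathcal H_{l+1}$ is $C\delta^{-2}H^d$-regular, by Proposition C.1 and Lemma C.1(c). So $f^*$ is $C\delta^{-C}$-regular. Take $z=0$ and $r=1$, and add back $P_0f^*$ using Lemma C.2(a). $\square$

### C.3 FROM EXPONENTIALS TO LOGISTIC BLOCKS

**Lemma C.4.** *There is $c_1=c_1(d,\ell)$ with the following property. Under Assumption 2 and for large $n$, every polynomial $Q$ of degree at most $\ell$ admits $\theta$ with $\|\theta\|_\infty\le n^{c_1}$ and $\|\sigma(Q)-\phi_\theta\|_\nu\le n^{-4}$.*

*Proof.* Let $U=n^{20\ell}$. If $\sup_\Omega|Q|>U^2$, replace $Q$ by its positive multiple $Q'$ with $\sup_\Omega|Q'|=U^2$. Outside $E=\{|Q'|\le U\}$ this changes $\sigma(Q)$ by at most $e^{-U}$. Lemma A.2 gives $|E|\le4dn^{-20}$, so $\nu(E)\le(B_\nu|E|)^{1/2}\le Cn^{-10}$. The change in $\|\cdot\|_\nu$ is therefore at most $Cn^{-5}$. We may now assume that the coefficients of $Q$ are at most $CU^2$.

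Following Mhaskar (1996), fix $b$ at which none of $\sigma,\sigma',\dots,\sigma^{(\ell)}$ vanishes. For $|\alpha|\le\ell$, uniformly on $\Omega$,
$$\vartheta^{-|\alpha|}\sum_{\alpha'\le\alpha}(-1)^{|\alpha-\alpha'|}\binom\alpha{\alpha'}\sigma(b+\vartheta\,\alpha'\cdot x)=\sigma^{(|\alpha|)}(b)\,x^\alpha+O(\vartheta).$$
These formulas use $q$ neurons in total. With $\vartheta=U^{-2}n^{-5}$, they reproduce $Q$ within $Cn^{-5}$, using weights of size at most $CU^2\vartheta^{-\ell}$. $\square$

*Proof of Theorem 2.* Take $\delta=1/\log n$, so that $H_*\le C(\log n)^C$. We may assume $H_*\ge1$. Set
$$\tau=n^{\frac{1-\gamma}{1+2\gamma}}\le n,\qquad e_n=n^{-\frac{2\gamma}{1+2\gamma}}\le Cn^{-2/(2+\kappa)}.$$
Then $\tau^{2-2p}=e_n$, $\tau^{2-p}=ne_n^2$ and $\tau/n\le e_n$.

Write the atom of Theorem C.1 as $\Psi=Se^Q$ with $S\in\{0,\pm1\}$, and let
$$\Phi=S\tau\,\sigma(Q-\log\tau)=\frac{\tau\Psi}{\tau+|\Psi|}.$$
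Since $1<p<2$, we have $|\Psi-\Phi|\le|\Psi|^p\tau^{1-p}$ and $\Phi^2\le|\Psi|^p\tau^{2-p}$. Hence, on $\Omega$,
$$|\mathbb E\Phi-f^*|^2\le H_*^4e_n,\qquad\mathbb E\Phi^2\le H_*^2ne_n^2 .$$
Draw $n$ independent copies of $\Phi$. By taking expectations, some realization satisfies
$$\Big\|\frac1n\sum_i\Phi_i-f^*\Big\|_\nu^2+\frac1{n^{3/2}}\sum_i\|\Phi_i\|_\nu\le3H_*^4e_n .$$

The initialization is good and $K\zeta=n^{-6}$. By Lemma C.4, each $\Phi_i$ is therefore within $2n^{-3}$, in $\|\cdot\|_\nu$, of $S_i\tau\phi_k$ for some $k$. Collecting terms gives $v\in\mathbb R^m$, independent of the sample, with $\|v\|_1\le\tau$ and
$$\Big\|\sum_kv_k\phi_k-f^*\Big\|_\nu^2+\frac1{\sqrt n}\sum_k|v_k|\big(\|\phi_k\|_\nu+n^{-1/2}\big)\le CH_*^4e_n .$$

Let $w_k^\circ=v_k(\|\phi_k\|_n^2+1/n)^{1/2}$. Then $F_{w^\circ}=\sum_kv_k\phi_k$ and $\|w^\circ\|_1\le2n$. Moreover, $\mathbb E|w_k^\circ|\le|v_k|(\|\phi_k\|_\nu+n^{-1/2})$. Since $\lambda\le\log n/\sqrt n$, the theorem follows. $\square$

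## D PROOF OF THEOREM 3: GENERALIZATION ERROR

The first bound follows from Markov's inequality.

For the second, condition on the inputs. Each $\psi_k$ is then fixed, with $\|\psi_k\|_n\le1$. Since $\log m\le C\log n$, the sub-gaussian tail bound and a union bound give
$$\max_k|\langle\xi,\psi_k\rangle_n|\le C\sqrt{\log n/n}\le\lambda/4$$
with probability at least $1-1/n$.

For the third, define the sample-independent functions $\bar\psi_k=\phi_k/(\|\phi_k\|_\nu^2+1/n)^{1/2}$. By Chernoff's bound, with probability at least $1-1/n$,
$$\|\phi_k\|_\nu^2\le2\|\phi_k\|_n^2+8\log(mn)/n\qquad\text{for all }k .$$
On this event $F_v=\sum_k\bar v_k\bar\psi_k$, with $\|\bar v\|_1\le C\sqrt{\log n}\,\|v\|_1$.

We have $\|\bar\psi_k\|_\nu\le1$ and $\|\bar\psi_k\|_\infty\le\sqrt n$. By Lemma A.3, the class $\mathcal G_V=\{\sum_k\bar v_k\bar\psi_k:\|\bar v\|_1\le V\}$ has Rademacher complexity at most $CV\log n/\sqrt n$.

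For large $n$, $|f^*|\le\log n$ on $\Omega$. The map $y\mapsto(\mathrm{tr}\,y-f^*(x))^2$ is then $4\log n$-Lipschitz and bounded by $4(\log n)^2$. Symmetrization, contraction and McDiarmid's inequality give, with probability at least $1-n^{-2}$,
$$\sup_{F\in\mathcal G_V}\big(\|\mathrm{tr}F-f^*\|_\nu^2-\|\mathrm{tr}F-f^*\|_n^2\big)\le C\,\frac{V(\log n)^2+(\log n)^{5/2}}{\sqrt n}.$$
Take a union bound over $V=1,2,4,\dots$ up to $n^3$. For each $v$, use the smallest such $V\ge\|\bar v\|_1$. Truncation does not increase the empirical distance to $f^*$, so the bound on $\mathcal E_{gen}$ follows. $\square$

## E PROOF OF THEOREM 4: CONVERGENCE OF GRADIENT DESCENT

### E.1 SOME EXTRA NOTATIONS

Put $s=4\eta/\sqrt m\le n^{-4}$, so that $T=st\le\sqrt n$. At each step define
$$u_k^\pm=\frac{(c_k\pm a_k)^2}{4\sqrt m},\qquad w_k=u_k^+-u_k^-=\frac{a_kc_k}{\sqrt m},\qquad G_k=\langle Y-f_W,\psi_{\theta_k}\rangle_n .$$
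Initially $u_k^\pm=1/(4m)$. The update (2) multiplies $c_k\pm a_k$ by $1\pm sG_k/2$. Hence
$$u_k^\pm(j+1)=u_k^\pm(j)\,\big(1\pm sG_k(j)/2\big)^2.\tag{E.1}$$

### E.2 ANALYSIS OF THE ITERATES

**Lemma E.1.** *If $\|Y\|_n^2\le n$, then for all $j\le t$:*

1. $\|u(j)\|_1\le1+jsn/2\le n^2$;
2. $u_k^\pm(j)\le6n^2J/m$ *for all $k$;*
3. $|\theta_k(j)-\theta_k(0)|\le\zeta$ *for all $k$;*
4. $L_n(f_{W_j})\le L_n(f_{W_{j-1}})\le\dots\le L_n(f_{W_0})\le n$.

*Proof.* All four claims hold at $j=0$, where $f_{W_0}=0$. Assume they hold up to step $j<t$. Then $|G_k|\le\sqrt n$ at these steps. We prove the claims at step $j+1$ in order.

1. By (E.1), $\|u\|_1$ increases by at most $s\langle Y-f_W,f_W\rangle_n+s^2n^3/4$. The inner product is at most $\|Y\|_n^2/4$, so the increase is at most $sn/2$.

2. Let $\theta_k(0)$ and $\theta_{k'}(0)$ lie in the same small cube. Up to step $j$ the two blocks stay within distance $3\zeta$, so $|G_k-G_{k'}|\le3\sqrt nK\zeta$. The maps $G\mapsto2\log(1\pm sG/2)$ are $2s$-Lipschitz on the relevant range. Hence
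$$|\log u_k^\pm(j+1)-\log u_{k'}^\pm(j+1)|\le6T\sqrt nK\zeta\le1 .$$
The cube contains at least $m/(2J)$ blocks. By claim 1, $u_k^\pm(j+1)\le2e\,n^2J/m$.

3. We have $|\nabla_{\theta_k}L_n|\le2\sqrt nK|w_k|$ and $t\eta\le\sqrt{mn}/4$. By claim 2 and (3), the total displacement of $\theta_k$ is at most $3n^3KJ/\sqrt m\le\zeta$.

4. By claim 2 and (3), $a_k^2+c_k^2=2\sqrt m(u_k^++u_k^-)\le1$. So $W_j$ and $W_{j+1}$ lie in the convex set where all $|a_k|,|c_k|\le1$ and $\|\theta_k\|_\infty\le R+1$. On this set $|\nabla_Wf_W(x)|^2\le3K^2$ and $\|Y-f_W\|_n\le\sqrt n+\sqrt m$. The Hessian of $f_W(x)$ in $W$ is block diagonal, with norm at most $CK/\sqrt m$. Hence the Hessian of the loss has norm at most $CK^2\le1/\eta$, and the gradient step does not increase the loss. $\square$

*Proof of Theorem 4.* Let $\|v\|_1\le n^2$. By claim 3, replacing the blocks $\psi_{\theta_k(j)}$ by $\psi_k$ changes $\sum_kv_k\psi_{\theta_k(j)}$ by at most $n^2K\zeta=n^{-4}$ on $\Omega$. It therefore changes the empirical loss by at most $1/n$. Together with claim 1, this proves the first two assertions.

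Let $u^\circ\in\mathbb R^{2m}$ consist of the positive and negative parts of $w^\circ$. Consider the relative entropy
$$\Delta_j=\sum_{i=1}^{2m}\Big(u_i^\circ\log\frac{u_i^\circ}{u_i(j)}-u_i^\circ+u_i(j)\Big).$$
Write $f_j=f_{W_j}$ and $f_j^\circ=\sum_kw_k^\circ\psi_{\theta_k(j)}$. For $|z|\le1/2$ we have $-\log(1+z)\le-z+z^2$. With (E.1) this gives
$$\Delta_{j+1}-\Delta_j\le s\langle Y-f_j,\ f_j-f_j^\circ\rangle_n+s^2n^3\le\frac s2\big(L_n(f_j^\circ)-L_n(f_j)\big)+\frac sn .$$
Now $L_n(f_j^\circ)\le L_n(F_{w^\circ})+1/n$. By claim 4, $L_n(f_j)\ge L_n(f_t)\ge L_n(F_w)-1/n$. Summing over $j<t$, we obtain
$$L_n(F_w)+2\lambda\Delta_t\le L_n(F_{w^\circ})+2\lambda\Delta_0+4/n.\tag{E.2}$$

At the start, $\Delta_0\le\|w^\circ\|_1\log(4mn^2)+1$. At the end, the inequality $a\log(a/b)-a+b\ge b/2-a\log2$ gives
$$\Delta_t\ge\tfrac12\|w\|_1-\|w^\circ\|_1\log2 .$$
Inserting both bounds in (E.2) proves the bound on $\mathcal E_{opt}$. $\square$

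## F PROOF OF THEOREM 6: LOWER BOUNDS

A univariate function with $C^\beta$ norm at most one is a component: place it in a variable whose smoothness is $\beta$. Parts (a) and (b) use standard arguments.

**Part (a).** Take a vector in $\mathcal P$ that attains $\kappa_0$, and let $\epsilon=n^{-1/(2+\kappa_0)}$. Place $\asymp\epsilon^{-\kappa_0}$ disjoint smooth bumps in $\Omega$, with height $c\epsilon$ and side lengths $\epsilon^{1/\beta_j}$. For small $c$, every signed sum of them is a component, and each bump has squared norm of order $1/n$. Assouad's lemma gives risk at least $c\epsilon^2$.

**Part (b).** Let $s=n^{-1/(2\beta+d)}$ and $\epsilon=cs^\beta$. Consider the functions $e_k(x)=\sqrt2\cos(2\pi k\cdot x)$ with integer entries $1\le k_j\le1/(2\pi s)$. There are $M\asymp s^{-d}$ of them, they are orthonormal, and $\epsilon e_k\in\mathcal H_1$.

The $k$-th coefficient of a linear estimator is $\sum_ib_{ki}Y_i$. Put $\pi_k=\sum_ib_{ki}e_k(X_i)$, so that $\pi_k^2\le2n|b_k|^2$. The risk averaged over the targets $\epsilon e_k$ is at least
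$$\sum_k\mathbb E\Big[\frac{\epsilon^2}M(1-\pi_k)^2+|b_k|^2\Big]\ge\min\Big\{\frac{\epsilon^2}4,\frac M{8n}\Big\}\ge cn^{-2\beta/(2\beta+d)}.$$

**Part (c).** We embed a noisy parity problem, in the spirit of Barak & Moitra (2016). Its constraints come from polynomial evaluations, as in the designs of Nisan & Wigderson (1994). Set
$$\delta=\frac{d-\beta^2\kappa'}2,\qquad k=\lceil8d^3/\delta\rceil,\qquad N=\big\lceil n^{1/(\beta^2(2+\kappa'))}\big\rceil,\qquad\epsilon=c_0N^{-\beta^2},$$
with a small constant $c_0\le1$. Then $\epsilon^2\asymp n^{-2/(2+\kappa')}$ and $\epsilon^2nN^{-d}\le N^{-2\delta}$. Choose $c$ so small that the degree $\Delta$ of the estimator satisfies $\Delta+1\le N^{\delta/(8k)}$.

*The targets.* Let $a_j=(1,j,\dots,j^{d-1})$ for $j\le k$. Any $d$ of these vectors are linearly independent. Take two smooth functions on $\mathbb R$:

- a bump $b$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$;
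- a nonzero $1$-periodic function $\chi$ with values in $[0,1]$, supported within distance $\varrho=1/(4dk^d)$ of the integers.

With independent fair bits $\omega_{j,i}$, define $G_j(y)=\sum_{i\in\mathbb Z}\omega_{j,i}b(y-i)$ and
$$f(x)=\epsilon\cos\Big(\pi\sum_{j=1}^kG_j(Na_j\cdot x)\Big)\prod_{i=1}^d\sin\chi(Nx_i).$$
By the product-to-sum formula, $f$ is an average of $2^d$ functions $\pm\epsilon\cos(U-d\pi/2)$, where
$$U=\pi\sum_jG_j(Na_j\cdot x)+\sum_i\pm\chi(Nx_i).$$
For a small constant $c'$ we have $c'N^{-\beta}U\in\mathcal H_1$. For small $c_0$, the function $y\mapsto\epsilon\cos(N^\beta y/c'-d\pi/2)$ has $C^\beta$ norm at most one. So $f\in\mathcal H_2$, with bounded width.

The function $f$ vanishes on $\Omega$ outside the cells $\{|Nx-z|_\infty\le\varrho\}$, $z\in\{0,\dots,N\}^d$. On cell $z$,
$$f(x)=\epsilon\,s(z)\prod_i\sin\chi(Nx_i),\qquad s(z)=(-1)^{\sum_j\omega_{j,\,a_j\cdot z}} .$$

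*Counting dependencies.* Call a nonempty set $S$ of cells *even* if, for each $j$, every value of $a_j\cdot z$ occurs an even number of times on $S$. For every other nonempty $S$, $\mathbb E\prod_{z\in S}s(z)=0$. We claim that the number of even sets of size $r$ is at most
$$r^{kr}(2N)^{rd^3/k}.\tag{F.1}$$

For each $j$, match the points of $S$ in pairs with equal $a_j\cdot z$. Two distinct points are matched for fewer than $d$ values of $j$, so each point has at least $k/d$ distinct partners. Given an ordering of $S$, call a point *free* if fewer than $d$ of its partners precede it. In a random ordering, each point is free with probability at most $d^2/k$. So some ordering has at most $rd^2/k$ free points.

Every other point is determined by $d$ earlier partners, through $d$ independent linear equations. Thus $S$ is determined by $k$ matchings of $\{1,\dots,r\}$ and the positions of the free points. This proves (F.1).

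*Most cells reveal nothing.* Condition on the inputs, and let $n_z$ be their number in cell $z$. The responses in this cell have one of two Gaussian laws $P_z^\pm$, according to $s(z)$. Their total variation distance satisfies $\tau_z\le\epsilon\sqrt{n_z}$. Write
$$P_z^\pm=(1-\tau_z)P_z^0+\tau_zQ_z^\pm .$$
We can therefore generate the data in two stages. First form a set $\mathcal A$ containing each $z$ independently with probability $\tau_z$, independently of $\omega$. Then draw the responses from $Q_z^{s(z)}$ if $z\in\mathcal A$, and from $P_z^0$ otherwise. Averaging over the inputs, for any set $S$ of cells,
$$\mathbb P(S\subset\mathcal A)\le\epsilon^{|S|}\Big(\mathbb E\prod_{z\in S}n_z\Big)^{1/2}\le(\epsilon^2nN^{-d})^{|S|/2}\le N^{-\delta|S|}.$$

Call $z$ *hidden* if $z\notin\mathcal A$ and no even set $S\ni z$ of size at most $\Delta+1$ has $S\setminus\{z\}\subset\mathcal A$. By (F.1), the probability that $z$ is not hidden is at most
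$$N^{-\delta}+\sum_{r=2}^{\Delta+1}\big(r^k(2N)^{d^3/k}N^{-\delta/2}\big)^r\le N^{-\delta}+\sum_{r\ge2}(CN^{-\delta/4})^r\le\frac12 .$$

*Conclusion.* Let $x$ lie in cell $z$. Condition on the inputs, on $\mathcal A$ and on the estimator's randomness. A monomial in the responses involves at most $\Delta$ cells, and the cells are independent given $\omega$. So the mean of $\hat f(x)$ given $\omega$ is a multilinear polynomial of degree at most $\Delta$ in $(s(z'))_{z'\in\mathcal A}$.

If $z$ is hidden, every monomial of this polynomial is uncorrelated with $s(z)$. The cross term in $\mathbb E(\hat f(x)-f(x))^2$ then vanishes, and the conditional error is at least $f(x)^2$, which does not depend on $\omega$. Integrating over $x$, the risk averaged over $\omega$ is at least
$$\frac{\epsilon^2}2\Big(\int_0^1\sin^2\chi(y)\,dy\Big)^d\ge c\,n^{-2/(2+\kappa')}.\qquad\square$$
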